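# Local Crowd-Blending Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gehrke, Hay, Lui and Pass proved that a crowd-blending private mechanism, run on a random sample of a population, is zero-knowledge private. Their definition requires the members of a crowd to be interchangeable on *every* database, and they left the study of weaker requirements open. We show that it suffices for the members to be interchangeable *near the collected database*. For a population of size $n$ and additive privacy error $\delta$, a radius of $O(\log n\cdot\log(1/\delta))$ insertions and deletions is enough. The theorem thus extends to mechanisms whose crowds depend on the data. It needs no lower bound on the sampling probabilities, and for larger radii it attains the optimal exponent of $\delta$ for differential privacy.

We also show that the radius must grow with the population. For small $\delta\ge 1/n$, a radius of $\Omega(\sqrt{\log n\cdot\log(1/\delta)})$ is necessary, even for crowds of $\sqrt n$ people. The required radius is therefore determined up to a square.

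## 1 Introduction

Most sensitive databases are samples. An observer rarely knows exactly who took part in a survey, and this uncertainty can do some of the work that noise does in *differential privacy* [DMNS06]. One would like a simple condition on a mechanism which guarantees that sampling supplies the missing protection.

**Privacy from Sampling and Crowds.** Gehrke, Hay, Lui and Pass [GHLP12] gave such a condition. A mechanism is $(k,\epsilon)$-*crowd-blending private* if each person in the database is either essentially ignored or is $\epsilon$-indistinguishable from $k-1$ others in it. Their main theorem states that sampling each person with probability $p$ and then running such a mechanism gives *zero-knowledge privacy* [GLP11], with

$$\epsilon_{zk}=\ln\Big(1-p+p\,\tfrac{2-p}{1-p}\,e^\epsilon\Big),\qquad \delta_{zk}=e^{-\Omega(k(1-p)^2)}.$$

They also allow the nonzero sampling probabilities to vary in an interval $[p_0,p]$, with a few exceptions. The factor $\frac{2-p}{1-p}$ then becomes $\frac{p}{p_0}\frac{(1-p_0)(2-p_0)}{(1-p)^2}$.

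Sharper bounds are known for one mechanism, the histogram with fixed bins and suppressed small counts. Li, Qardaji and Su [LQS12] analyzed it under uniform sampling, and Bharadwaj and Cormode [BC22] bounded its $\delta$ using the relative-entropy exponent that appears below. Lui and Pass [LP15] derived a distributional form of differential privacy from the related notion of *outlier privacy*. Data-dependent crowds appear, in a different trust model, in recent work of Kroshnin and Suvorikova [KS26].

### 1.1 Towards a Local Notion of Blending

In [GHLP12], two people blend only if exchanging them has little effect on every possible database. This excludes mechanisms that adapt their resolution to the data. Two residents of a sparsely populated region fail to blend merely because the mechanism *would* separate them if the region were densely populated.

In Section 3 of their paper, the authors suggest testing exchanges on the actual database only, and they leave this and other weakenings for future work. That particular suggestion has a simple counterexample (Proposition 4). We therefore ask how far from the actual database one has to look. We call a mechanism $(k,\epsilon,r)$-*crowd-blending private* if it meets the original requirement with exchanges tested only on databases within distance $r$. The original definition is the case $r=\infty$.

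### 1.2 From Local Blending to Zero-Knowledge Privacy

**A Polylogarithmic Radius Suffices.** Our main result is Theorem 5. For populations of size at most $n$, it shows that radius $r\ge4k\log_2 n$ already gives

$$\epsilon_{zk}=\ln(1-p+2pe^\epsilon),\qquad \delta_{zk}=2p\,e^{-(1-p)(k-1)/33}.$$

The hypothesis is weaker than that of [GHLP12], the value of $\epsilon_{zk}$ is smaller, and the exponent is linear in $1-p$. The sampling probabilities may be arbitrary numbers in $[0,p]$. The theorem applies to mechanisms that are not crowd-blending private even for $k=2$, such as exact histograms on adaptively chosen cells (Section 3.1).

More generally, the factor $2$ in $\epsilon_{zk}$ can be replaced by any $K>1$. As $k$ and $r/(k\log n)$ grow, our exponent approaches the best possible one for differential privacy at $r=\infty$ (Section 4.1).

**A Polylogarithmic Radius Is Necessary.** The original theorem does not involve $n$, so one might expect a radius depending only on $k$ to suffice. This is false for every $\epsilon>0$. At radius $O(\sqrt{\log n})$, the error $\delta$ can stay above a constant even when $k=\lfloor\sqrt n\rfloor$ (Theorem 11). We do not close the quadratic gap between our two bounds.

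**Techniques.** The proof in [GHLP12] conditions on the number of sampled members of one fixed crowd. In our setting the crowd changes with the sample, and it could consist mostly of people who happened to be sampled. We replace it by a slowly varying weighted crowd, and show that deleting one of its members hardly changes the distribution of the sample.

The weights combine distance to instability [DL09] with exponential weighting [MT07]. The concentration argument compares a family of sets with its shadow, as in the local LYM inequality. It is related to exchangeable pairs [Cha07] and to generalization bounds for private prediction [DF18]. The lower bound exploits a coherent shift of $d$ coordinates against fluctuations of order $\sqrt d$, as fingerprinting arguments do [BUV14].

## 2 Preliminaries and Existing Privacy Definitions

Databases and populations are finite multisets over a universe $X$. We write $D+t$ and $D-t$ for inserting and deleting one individual. The *distance* between two databases is the least number of such operations that turns one into the other.

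We write $Z\approx_{\epsilon,\delta}Z'$ if $\Pr[Z\in Y]\le e^\epsilon\Pr[Z'\in Y]+\delta$ for all events $Y$, and likewise with $Z,Z'$ exchanged. We omit $\delta$ when it is $0$. For $\pi:X\to[0,1]$, the sample $Sam(\mathcal P,\pi)$ contains each member $a$ of $\mathcal P$ independently with probability $\pi(a)$.

The following definitions are relative to a given family of populations.

**Definition 1** ([DMNS06, GLP11], in the form used in [GHLP12]). An algorithm $\mathcal M$ is **$(\epsilon,\delta)$-differentially private** if $\mathcal M(\mathcal P)\approx_{\epsilon,\delta}\mathcal M(\mathcal P-t)$ for all $\mathcal P$ and $t\in\mathcal P$.

It is **$(\epsilon,\delta)$-zero-knowledge private** with respect to a class $agg$ of algorithms if some $T\in agg$ has the following property. Each adversary $Adv$ has a simulator $Sim$ such that, for all $\mathcal P$, $t\in\mathcal P$ and auxiliary inputs $z$,
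$$Adv(z,\mathcal M(\mathcal P))\approx_{\epsilon,\delta}Sim(z,T(\mathcal P-t),|\mathcal P|).$$

**Fact 2** ([GLP11, GHLP12]).

1. *If $San(Sam(\cdot,\pi))$ is $(\epsilon,\delta)$-differentially private, then it is $(\epsilon,\delta)$-zero-knowledge private with respect to every class containing $Sam(\cdot,\pi)$.*
2. *If $\mathcal M$ satisfies either definition, then for all $\mathcal P+t$ and $\mathcal P+t'$ in the family,*
$$\Pr[\mathcal M(\mathcal P+t)\in Y]\le e^{2\epsilon}\Pr[\mathcal M(\mathcal P+t')\in Y]+(1+e^\epsilon)\delta.$$

For the first part, the simulator runs $San$ on its sample and passes the result to the adversary. For the second, both outputs are close to one common distribution.

## 3 Local Crowd-Blending Privacy – A Weaker Privacy Definition

Fix a mechanism $San$ and a radius $r\in\{1,2,\dots,\infty\}$. We say that $t$ and $t'$ are *$(\epsilon,r)$-indistinguishable at $D$* if
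$$San(D'+t)\approx_\epsilon San(D'+t')$$
for every database $D'$ within distance $r$ of $D$.

**Definition 3** (Local crowd-blending privacy). $San$ is **$(k,\epsilon,r)$-crowd-blending private** if, for every database $D$ and every $t\in D$, at least one of the following holds:

- At least $k$ members of $D$, counting $t$, are $(\epsilon,r)$-indistinguishable from $t$ at $D$.
- $San(D)\approx_\epsilon San(D-t)$. In this case we say that $t$ is *ignored*.

The requirement weakens as $r$ decreases. The variant suggested in [GHLP12] asks only that replacing $t$ by $t'$ in $D$, or $t'$ by $t$, have little effect. It is implied by the case $r=1$.

**Proposition 4** (Blending on the actual database is not enough). *For every $k$, there is a mechanism that satisfies this variant with $\epsilon=0$ and reveals whether a given individual $t^*$ is present in any database of at least $k$ distinct values.*

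*Proof.* Output $1$ if $|D|\ge k$ and $D$ contains either $t^*$ or a repeated value. Otherwise output $0$. If the output is $0$, it stays $0$ after any deletion, so everyone is ignored. If it is $1$, replacing one member's value by another's creates a repetition, so all members blend. □

### 3.1 Examples of Locally Crowd-Blending Private Mechanisms

Fix a finite binary tree of nonempty cells, with root $X$, in which each internal cell is partitioned by its children. Let $P_h(D)$ be the partition obtained by starting at the root and splitting a cell whenever both children contain at least $h$ members of $D$. Recursive partitions of this kind appear in [CDM+05, LDR06].

**Example** (Exact histogram with adaptive cells). Let $h=k+r+1$. The mechanism outputs $\bot$ if $|D|<h$. Otherwise it outputs $P_h(D)$ and the exact count of each cell. We claim that it is $(k,0,r)$-crowd-blending private.

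If $|D|<h$, everyone is ignored. Otherwise, let $C$ be the cell of $P_k(D)$ containing $t$. It has at least $k$ members, and it is either a leaf or has a child with at most $k-1$ members. Hence, for $D'$ within distance $r$ of $D$ and any $t'\in C$, the mechanism does not split $C$ on input $D'+t'$. The counts of cells not strictly below $C$ are the same for all $t'\in C$, so the output is the same too.

If the tree has at least $h$ leaves, the mechanism is not $(2,\epsilon,\infty)$-crowd-blending private for any $\epsilon$. To see this, take $h$ individuals in different leaves. None is ignored, and a database with $h$ points in every leaf distinguishes any two of them.

**Example** (Synthetic points with adaptive noise). Let $X\subseteq\mathbb R^d$ be bounded. Extend the previous mechanism so that it also outputs the multiset of data points, with independent Laplace noise in each coordinate. A point in the cell $C'\in P_h(D)$ receives noise of scale $diam(C')/\epsilon$, where the diameter is in $\ell_1$.

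In the argument above, $D'+t$ and $D'+t'$ give the same partition, and $t,t'$ share a cell of it. By the Laplace mechanism [DMNS06], this release is $(k,\epsilon,r)$-crowd-blending private.

## 4 Our Main Theorem

For $p\in(0,1)$ and $K>1$, let $q=Kp/(1-p+Kp)$ and define
$$I(p,K)=\frac{KL(q\|p)}{q}=\ln K-\frac{1-p+Kp}{Kp}\ln(1-p+Kp),$$
where $KL$ is the binary relative entropy. This is the exponent that [BC22] obtain for histograms with fixed bins.

**Theorem 5** (Sampling + Local Crowd-Blending Privacy ⇒ Zero-Knowledge Privacy). *Let $San$ be $(k,\epsilon,r)$-crowd-blending private, with $2\le r\le\infty$. Let $p\in(0,1)$, $K>1$, $\pi:X\to[0,1]$ and $p_{\max}=\sup\pi$. Let $n\ge2$, $\ell\ge0$ and $1\le\kappa\le k-\ell-1$ be integers, and put*
$$\xi=\frac{2\kappa\ln n}{r-1}.$$
*Consider populations with at most $n$ members, at most $\ell$ of whom have sampling probability above $p$. On these populations, $San(Sam(\cdot,\pi))$ is $(\epsilon_{zk},\delta_{zk})$-differentially private, and $(\epsilon_{zk},\delta_{zk})$-zero-knowledge private with respect to every class containing $Sam(\cdot,\pi)$, where*
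$$\epsilon_{zk}=\ln\big(1-p_{\max}+p_{\max}Ke^{\epsilon+\xi}\big),\qquad
\delta_{zk}=p_{\max}K^2\exp\big(-e^{-\xi}\kappa\, I(p,K)\big).$$
*Moreover, $I(p,K)\ge\frac12(1-p)(1-1/K)^2$.*

The aggregate information is the same as in [GHLP12]. As there, the $\ell$ exceptions may include people known to have been sampled. For $r=\infty$ we have $\xi=0$, and the population size plays no role.

**Corollary 6.** *In the setting of Theorem 5, the following hold.*

1. *If $r\ge4k\log_2n$, one may take $\epsilon_{zk}=\ln(1-p_{\max}+2p_{\max}e^\epsilon)$ and $\delta_{zk}=2p_{\max}e^{-(1-p)(k-\ell-1)/33}$.*
2. *Let $\eta,\delta\in(0,1]$ and $\kappa=\big\lceil\frac{22\ln(e/\delta)}{(1-p)\eta^2}\big\rceil$. If $k\ge\kappa+\ell+1$ and $r\ge1+4\kappa\ln(n)/\eta$, one may take $\epsilon_{zk}=\ln(1-p_{\max}+p_{\max}e^{\epsilon+\eta})$ and $\delta_{zk}=\delta$.*

*Proof.* For the first part, take $K=\sqrt2$ and $\kappa=k-\ell-1$, so that $e^\xi\le\sqrt2$. For the second, take $K=e^{\eta/2}$, and use $\xi\le\eta/2$ and $1-e^{-\eta/2}\ge0.39\eta$. □

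We prove Theorem 5 through three lemmas, which share the following setup. Assume $r<\infty$, and fix a population $\mathcal P$ and $t\in\mathcal P$. We regard members of $\mathcal P$ as distinct even when their values agree.

Let $Q$ be the set of members of $\mathcal P-t$ with sampling probability at most $p$. Condition on the set $B$ of sampled members of $\mathcal P-t$ outside $Q$, so that $|B|\le\ell$. Let $\mu$ be the distribution of the sampled subset of $Q$. Put
$$w_a=\frac{\pi(a)}{1-\pi(a)}\le w=\frac p{1-p},\qquad \theta=n^{1/(r-1)}.$$
Then $\theta^{2\kappa}=e^\xi$, and $\mu(S+a)=w_a\mu(S)$ for $a\in Q\setminus S$.

Call $T\subseteq Q-a$ a *witness against $a$* if $San(B+T+t)\not\approx_\epsilon San(B+T+a)$. For $S\subseteq Q$, let $\rho_a(S)$ be the distance from $S\setminus\{a\}$ to the nearest witness against $a$, or $\infty$ if there is none. Define
$$u_a(S)=\min\Big\{1,\frac{\theta^{\rho_a(S)}-1}{n-1}\Big\}.$$
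This weight does not depend on whether $a\in S$. We measure the sampled and unsampled parts of the weighted crowd by
$$M(S)=\sum_{a\in S}u_a(S),\qquad W(S)=\sum_{a\in Q\setminus S}w_au_a(S).$$
Finally, let $N(S)=\max\{M(S),\kappa\}$ and $J(S)=N(S)-M(S)$.

The first lemma says that the weights respect blending and vary slowly.

**Lemma 7** (Properties of the weighted crowd). *Let $V\subseteq Q$.*

1. *If $a\in V$ and $u_a(V)>0$, then $San(B+V)\approx_\epsilon San(B+V-a+t)$.*
2. *If $J(V)>0$, then $San(B+V)\approx_\epsilon San(B+V+t)$.*
3. *If $V=S+a$, then*
$$M(V)\le\theta(M(S)+1),\qquad W(S)\le\theta(W(V)+w),\tag{1}$$
$$\theta^{-2}N(S)\le N(V)\le\theta(N(S)+1).\tag{2}$$

*Proof.* If $u_a(V)>0$, then $V-a$ is not a witness against $a$. This is the first claim.

For the second, let $D=B+V+t$. Suppose $a\in V$ is $(\epsilon,r)$-indistinguishable from $t$ at $D$. Since $B+V-a$ is at distance $2$ from $D$, we have $\rho_a(V)\ge r-1$, and so $u_a(V)=1$. If $M(V)<\kappa$, there are at most $\kappa-1$ such $a$. The crowd of $t$ in $D$ then has at most $1+\ell+\kappa-1<k$ members, so $t$ is ignored.

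For the third, each $\rho_b$ changes by at most $1$ between $S$ and $V$. Hence
$$u_b(V)\le\theta u_b(S)+\frac{\theta-1}{n-1},$$
and the same holds with $S,V$ exchanged. Summing, and using $|Q|\le n-1$, gives
$$\begin{aligned}
M(V)&\le\theta M(S)+(\theta-1)+1,\\
W(S)&\le\theta W(V)+(\theta-1)w+w,\\
M(S)&\le\theta M(V)+(\theta-1)\le(2\theta-1)N(V)\le\theta^2N(V).
\end{aligned}$$
These imply (1) and (2). □

Consider the following experiment. Draw $\mathbf V\sim\mu$. For each $a\in\mathbf V$, set $\mathbf S=\mathbf V-a$ with probability $u_a(\mathbf V)/N(\mathbf V)$. With the remaining probability $J(\mathbf V)/N(\mathbf V)$, set $\mathbf S=\mathbf V$. By Lemma 7, every possible outcome $(V,S)$ satisfies
$$San(B+V)\approx_\epsilon San(B+S+t).\tag{3}$$
Moreover, $\Pr[\mathbf S=S]=\mu(S)\Lambda(S)$, where
$$\Lambda(S)=\frac{J(S)}{N(S)}+\sum_{a\in Q\setminus S}\frac{w_au_a(S)}{N(S+a)}.$$
By (2),
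$$\frac{W(S)+J(S)}{\theta(N(S)+1)}\le\Lambda(S)\le\theta^2\,\frac{W(S)+J(S)}{N(S)}.\tag{4}$$

It remains to show that $\Lambda$ is rarely far from $1$. Informally, if too much of the crowd is sampled throughout some family of samples, then deleting one person produces a family of noticeably larger probability. The weights vary slowly, so this can be repeated many times. The original family must therefore have been very unlikely.

For a family $\mathcal E$ of subsets of $Q$, let $\partial^-\mathcal E$ consist of the sets obtained by deleting one element from a member of $\mathcal E$. Define $\partial^+\mathcal E$ in the same way with insertions.

**Lemma 8** (Unbalanced families have large shadows). *Let $\beta>0$.*

1. *If $\theta(W(V)+w)\le\beta M(V)$ for all $V\in\mathcal E$, then $\mu(\mathcal E)\le\beta\,\mu(\partial^-\mathcal E)$.*
2. *If $\theta(M(S)+1)\le\beta W(S)$ for all $S\in\mathcal E$, then $\mu(\mathcal E)\le\beta\,\mu(\partial^+\mathcal E)$.*

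*Proof.* In the first case $M>0$ on $\mathcal E$, and
$$\mu(\mathcal E)=\sum_{V\in\mathcal E}\sum_{a\in V}\mu(V)\frac{u_a(V)}{M(V)}
=\sum_{S\in\partial^-\mathcal E}\mu(S)\sum_{a\notin S:\,S+a\in\mathcal E}\frac{w_au_a(S)}{M(S+a)}.$$
In the last inner sum, the numerators total at most $W(S)$. By (1), each denominator is at least $W(S)/\beta$. So that sum is at most $\beta$.

In the second case $W>0$ on $\mathcal E$, and similarly
$$\mu(\mathcal E)=\sum_{V\in\partial^+\mathcal E}\mu(V)\sum_{a\in V:\,V-a\in\mathcal E}\frac{u_a(V)}{W(V-a)}.$$
Here the numerators total at most $M(V)$, and each denominator is at least $M(V)/\beta$. □

**Lemma 9** (Deleting a crowd member is hard to detect). *Let $K'=Ke^\xi$ and $\delta_0=K^2\exp(-e^{-\xi}\kappa I(p,K))$. Then*
$$\mu(\Lambda<1/K')\le\delta_0\qquad\text{and}\qquad\Pr[\Lambda(\mathbf S)>K']\le\delta_0.$$

*Proof.* Let
$$\varphi(x)=\frac{1/K+wx}{1-x},\qquad x^*=(1-p)(1-1/K).$$
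On $[0,x^*]$, the function $\varphi$ increases from $1/K$ to $1$. Put $z=1-x^*=1/K+wx^*=(1-p+Kp)/K$. Integrating the logarithms of the denominator and numerator gives
$$\int_0^{x^*}-\ln\varphi(x)\,dx=-z\ln z-\frac{z\ln z+K^{-1}\ln K}{w}=I(p,K).\tag{5}$$

Let $x_i=e^\xi i/\kappa$, and let $s\ge0$ be the largest integer with $x_s<x^*$. Then $s\le\kappa-1$, so $\theta^{2i+2}\le e^\xi$ for all $i\le s$. Comparing (5) with its left Riemann sum gives $\prod_{i=0}^s\varphi(x_i)\le\exp(-e^{-\xi}\kappa I(p,K))$. Each factor is at least $1/K$, so
$$\prod_{i=2}^s\varphi(x_i)\le\delta_0,\tag{6}$$
also when this product is empty.

*Small values of $\Lambda$.* Let $\mathcal E_0=\{\Lambda<1/K'\}$ and $\mathcal E_i=\partial^-\mathcal E_{i-1}$. Fix $1\le i\le s$ and $V\in\mathcal E_{i-1}$. Then $V$ arises from some $S\in\mathcal E_0$ by $i-1$ deletions. Write $J=J(S)$ and $N=N(S)$. Iterating (1) and using (4), we get
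$$\begin{aligned}
\theta(W(V)+w)+J&\le\theta^i(W(S)+J+iw)\le\theta^{i+1}(N+1)/K'+\theta^iiw,\\
M(V)+J&\ge\theta^{-i}N-(i-1)\ge\theta^{-i}(N+1)-i.
\end{aligned}$$
After division by $\theta^{-i}(N+1)$, the first line is at most $1/K+wx_i$ and the second is at least $1-x_i$. Thus
$$\theta(W(V)+w)+J\le\varphi(x_i)(M(V)+J).$$
Since $\varphi(x_i)<1$, we may drop $J$ from both sides. Lemma 8 now gives $\mu(\mathcal E_{i-1})\le\varphi(x_i)\mu(\mathcal E_i)$. By (6), $\mu(\mathcal E_0)\le\delta_0$.

*Large values of $\Lambda$.* Let $\mathcal F=\{\Lambda>K'\}$, let $\mathcal F_1=\mathcal F\cup\partial^+\mathcal F$, and let $\mathcal F_i=\partial^+\mathcal F_{i-1}$ for $i\ge2$. If $\mathbf S\in\mathcal F$ then $\mathbf V\in\mathcal F_1$, so it suffices to bound $\mu(\mathcal F_1)$.

Fix $2\le i\le s$ and $V\in\mathcal F_{i-1}$. Then $V$ arises from some $S\in\mathcal F$ by at most $i-1$ insertions. With $J=J(S)$ and $N=N(S)$, inequalities (1) and (4) give
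$$\begin{aligned}
\theta(M(V)+1)+J&\le\theta^i(N+i),\\
W(V)+J&\ge\theta^{-i}(W(S)+J)-iw\ge\theta^{-i-2}K'N-iw.
\end{aligned}$$
After division by $\theta^iN$, the first line is at most $1+x_i$ and the second is at least $K-wx_i$. For $0\le x\le x^*$ we have $wx\le1-1/K$, and hence
$$(K-wx)(1/K+wx)=1+wx(K-1/K-wx)\ge1-x^2.$$
That is, $(1+x)/(K-wx)\le\varphi(x)$. Dropping $J$ as before gives $\theta(M(V)+1)\le\varphi(x_i)W(V)$. Lemma 8 and (6) yield $\mu(\mathcal F_1)\le\delta_0$. □

We can now prove the theorem. The last step, which accounts for whether $t$ is sampled, follows [GHLP12].

*Proof of Theorem 5.* Suppose first that $r<\infty$. Fix an event $Y$, and let
$$f(S)=\Pr[San(B+S+t)\in Y],\qquad g(S)=\Pr[San(B+S)\in Y],\qquad A=K'e^\epsilon.$$
By (3) and Lemma 9,
$$\begin{aligned}
\mathbb E_\mu f&\le K'\,\mathbb E f(\mathbf S)+\delta_0\le A\,\mathbb E_\mu g+\delta_0,\\
\mathbb E_\mu g&\le e^\epsilon\,\mathbb E\big[f(\mathbf S)\mathbf 1_{\Lambda(\mathbf S)\le K'}\big]+\delta_0\le A\,\mathbb E_\mu f+\delta_0.
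\end{aligned}$$
Let $F$ and $G$ be the averages of $\mathbb E_\mu f$ and $\mathbb E_\mu g$ over $B$. They satisfy the same two inequalities.

Put $p_t=\pi(t)$. The event $Y$ has probability $G$ on $\mathcal P-t$, and probability $H=p_tF+(1-p_t)G$ on $\mathcal P$. Therefore
$$H\le(1-p_t+p_tA)G+p_t\delta_0,\qquad H\ge bG-p_t\delta_0/A,$$
where $b=1-p_t+p_t/A$. We have $b\ge1/A$, and $1/b\le1-p_t+p_tA$ by convexity. So the second inequality gives
$$G\le(1-p_t+p_tA)H+p_t\delta_0.$$
Since $p_t\le p_{\max}$, this proves differential privacy. For $r=\infty$, these inequalities hold for every finite radius, and we pass to the limit. Fact 2 gives zero-knowledge privacy.

Finally, on $[0,x^*]$ we have $-\ln\varphi(x)\ge1-\varphi(x)\ge1-1/K-x/(1-p)$. Inserting this into (5) gives the lower bound on $I(p,K)$. □

### 4.1 Optimality of the Exponent

Take uniform sampling, $\ell=0$ and $\kappa=k-1$. When $k$ and $r/(k\log n)$ tend to infinity, Theorem 5 gives $\delta_{zk}=e^{-(1-o(1))kI(p,K)}$. For differential privacy, no better exponent is possible even under the original definition.

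**Proposition 10.** *Fix $p\in(0,1)$, $K>1$ and $\epsilon\ge0$, and let $\epsilon'=\ln(1-p+pKe^\epsilon)$. For each $k\ge2$ there is a $(k,\epsilon,\infty)$-crowd-blending private mechanism $San$ for which $(\epsilon',\delta)$-differential privacy of $San(Sam(\cdot,p))$ requires $\delta\ge e^{-kI(p,K)-O(\log k)}$. A population of size $O(k)$ witnesses this.*

*Proof.* Fix a value $t$. Output $\bot$ if $|D|<k$. Otherwise output $|D|$ and a bit that reports whether $t\in D$, correctly with probability $e^\epsilon/(1+e^\epsilon)$. Any two individuals are $\epsilon$-indistinguishable on every database, and everyone is ignored when $|D|<k$.

Let the population consist of $t$ and $m=k-1+\lfloor(k-1)/(Kw)\rfloor$ others, where $w=p/(1-p)$. Let $b_j=\Pr[Bin(m,p)=j]$. Then $Kb_k\le(1-1/k)b_{k-1}$, and the output $(k,1)$ forces
$$\delta\ge\frac{pe^\epsilon b_{k-1}+(1-p)b_k-e^{\epsilon'}b_k}{1+e^\epsilon}
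=\frac{pe^\epsilon(b_{k-1}-Kb_k)}{1+e^\epsilon}\ge\frac{p\,b_{k-1}}{2k}.$$
Now use $m=(k-1)/q+O(1)$ and the standard bound $b_j\ge e^{-mKL(j/m\|p)}/(m+1)$. □

## 5 The Radius Must Grow with the Population

**Theorem 11** (Small radii do not give privacy). *For all $\epsilon>0$, $\epsilon'\ge0$ and $p\in(0,1)$, there is a constant $C$ with the following property. Whenever $1\le r\le(\ln n)/C$ and $1\le k\le\sqrt n$, there is a $(k,\epsilon,r)$-crowd-blending private mechanism $San$ with a one-bit output such that, if $San(Sam(\cdot,p))$ is $(\epsilon',\delta)$-differentially private on populations of size at most $n$, then*
$$\delta\ge C^{-1}\exp(-Cr^2/\ln n).$$
*The same holds for $(\epsilon',\delta)$-zero-knowledge privacy with respect to any class.*

The idea is to sum $d$ slow waves whose phases are determined by the database. Each ordinary individual shifts the phases by a sign vector, while the target $t$ increases the sum directly. Near any database, some sign vector has almost the same effect as $t$, so $t$ blends with its holders. However, the right sign vector depends on the phases. On average the ordinary individuals do not increase the sum, and $t$ does.

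We may assume $\epsilon\le1$. Put
$$A=e^{2\epsilon'}/p,\qquad L=240\ln(8A),\qquad C_0=7L^2/\epsilon.$$
For an integer $d\ge C_0r$, let
$$\nu=\frac{\epsilon}{7Lr},\qquad\gamma=\frac{L}{\nu d}=\frac{C_0r}{d},\qquad\tau=\gamma^2d+2\gamma\sqrt d+\frac L{240}.$$
Note that $\nu\le1$, $\gamma\le1$, $\nu d\ge1$ and $d\ge900$.

The universe is $\{-1,1\}^d\cup\{t,o\}$. Let $D_v$ be the multiplicity of $v$ in $D$, and let $m(D)$ be the least multiplicity of a sign vector. For a fixed $\alpha\in[0,2\pi)^d$, define
$$x(D)=\alpha+\nu\!\!\sum_{v\in\{-1,1\}^d}\!\!(D_v-k)_+\,v,\qquad y(D)=\nu D_t,\qquad c(D)=\min\{1,\nu^2(m(D)-k)_+\},$$
$$\psi_c(x,y)=\cos x+\tfrac c4\sin y\,\sin^2x,\qquad Z(D)=\sum_{i=1}^d\psi_{c(D)}(x_i(D),y(D)).$$
The mechanism $San_\alpha$ outputs $1$ with probability
$$h(D)=\tfrac12\min\{1,e^{\gamma Z(D)-\tau}\},$$
and outputs $0$ otherwise.

**Lemma 12** (The mechanism blends locally). *For every $\alpha$, $San_\alpha$ is $(k,\epsilon,r)$-crowd-blending private.*

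*Proof.* If two databases have values of $Z$ within $7d\nu^2r=\epsilon/\gamma$, their values of $h$ are within a factor $e^\epsilon$. Since $h\le1/2$, so are their values of $1-h$. Their outputs are then $\epsilon$-close.

Fix $D$. The value $o$ is always ignored. A sign vector with at least $k$ copies blends with those copies. Deleting a sign vector with fewer than $k$ copies changes none of $x,y,c$.

It remains to consider $t$. If $m(D)\le k+r$, then $c(D)\le\nu^2r$. Deleting $t$ changes $Z$ by at most $d\nu^3r/4$, so $t$ is ignored.

Suppose $m(D)>k+r$, and write $\psi=\psi_{c(D)}$, $x_i=x_i(D)$, $y=y(D)$. We have
$$\partial_x\psi_c=-\sin x\,(1-\tfrac c2\sin y\cos x),\qquad\partial_y\psi_c=\tfrac c4\cos y\sin^2x.$$
Hence $|\partial_y\psi|\le|\partial_x\psi|\le\frac32$. Also $|\partial_{xx}\psi|\le\frac32$ and $|\partial_{xy}\psi|,|\partial_{yy}\psi|\le\frac14$.

By flipping the signs of $v$ one at a time, we can move $\sum_iv_i\partial_x\psi(x_i,y)$ from $-\sum_i|\partial_x\psi(x_i,y)|$ to $\sum_i|\partial_x\psi(x_i,y)|$ in steps of at most $3$. This interval contains $\sum_i\partial_y\psi(x_i,y)$. So some sign vector $v$ satisfies
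$$\Big|\sum_i\big(\partial_y\psi(x_i,y)-v_i\partial_x\psi(x_i,y)\big)\Big|\le\tfrac32.\tag{7}$$

Let $D'$ be within distance $r$ of $D$. Then $D'_v\ge k$, so $x(D'+v)=x(D')+\nu v$. At both $D'+t$ and $D'+v$, every coordinate of $(x,y)$ is within $\nu(r+1)$ of its value at $D$, and $c$ is within $\nu^2(r+1)$ of $c(D)$.

Replacing $c$ by $c(D)$ in both $Z(D'+t)$ and $Z(D'+v)$ costs at most $\frac12d\nu^2(r+1)$ in total. By the mean value theorem, the remaining difference is $\nu$ times the sum in (7), evaluated at an intermediate point. The bounds on the second derivatives show that each summand there differs from its value in (7) by at most $\frac94\nu(r+1)$. Therefore
$$|Z(D'+t)-Z(D'+v)|\le\tfrac32\nu+\tfrac{11}4d\nu^2(r+1)\le7d\nu^2r.$$
So $t$ is $(\epsilon,r)$-indistinguishable at $D$ from the more than $k$ copies of $v$. □

**Lemma 13** (Sampling does not hide the target). *Let $\mathcal P_0$ contain $\lceil3(k+d^2)/p\rceil$ copies of each sign vector, and let $S=Sam(\mathcal P_0,p)$. For some $\alpha$,*
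$$\mathbb E\,h(S+t)-A\,\mathbb E\,h(S)\ge\tfrac1{44}e^{-2\gamma^2d}.$$

*Proof.* We prove the inequality on average over a uniform $\alpha$. For each fixed $S$, the phases $x_i=x_i(S)$ are then independent and uniform modulo $2\pi$, and $Z(S)=\sum_i\cos x_i$. Let $R=\mathbb E_\alpha e^{\gamma Z(S)}\ge1$, which does not depend on $S$. Then
$$\mathbb E\,h(S)\le\tfrac12e^{-\tau}R.$$

By a Chernoff bound and a union bound, $m(S)\ge k+d^2$ with probability at least $1-2^de^{-3d^2/8}\ge\frac12$. Fix such an $S$. Then $c(S+t)=1$, and
$$Z(S+t)-Z(S)=\tfrac14\sin\nu\sum_i\sin^2x_i\ge\tfrac\nu8\sum_i\sin^2x_i.$$

Tilt the distribution of the phases by the density $e^{\gamma Z(S)}/R$. They remain independent. Each has density at least $e^{-2}$ relative to the uniform distribution, so $\sin^2x_i$ has tilted mean at least $e^{-2}/2>1/15$. The tilted mean of $\cos x_i$ is at most $\gamma$, because it vanishes at $\gamma=0$ and its derivative in $\gamma$ is a variance, which is at most $1$.

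By two applications of Chebyshev's inequality, with tilted probability at least $\frac12$ we have both
$$Z(S)\le\gamma d+2\sqrt d\qquad\text{and}\qquad\sum_i\sin^2x_i\ge\frac d{15}-\sqrt d\ge\frac d{30}.$$
On this event, $\gamma Z(S)+L/240$ is at most both $\tau$ and $\gamma Z(S+t)$. Hence $h(S+t)\ge\frac12e^{\gamma Z(S)+L/240-\tau}$. Undoing the tilt and averaging over $S$ gives
$$\mathbb E\,h(S+t)\ge\tfrac18e^{L/240-\tau}R=Ae^{-\tau}R.$$
The averaged difference is therefore at least
$$\tfrac A2e^{-\tau}=\tfrac1{16}e^{-\gamma^2d-2\gamma\sqrt d}\ge\tfrac1{16e}e^{-2\gamma^2d},$$
and $16e<44$. □

*Proof of Theorem 11.* Take $d=\lfloor\frac13\log_2n\rfloor$. The hypothesis implies $n\ge e^C$. For large enough $C$ we therefore have $d\ge C_0r$, $d\ge\frac13\ln n$ and $|\mathcal P_0|+1\le n$.

Choose $\alpha$ by Lemma 13. By Lemma 12, $San_\alpha$ is $(k,\epsilon,r)$-crowd-blending private. After sampling, it outputs $1$ with probability at least $p\,\mathbb E h(S+t)$ on $\mathcal P_0+t$, and with probability $\mathbb E h(S)$ on $\mathcal P_0+o$. Since $pA=e^{2\epsilon'}$, Fact 2 gives
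$$(1+e^{\epsilon'})\,\delta\ge\frac p{44}\exp(-2C_0^2r^2/d).$$
This is the claim, for large enough $C$. □

To compare the two theorems, fix $\epsilon>0$, $p\in(0,1)$ and $\epsilon'>\ln(1-p+pe^\epsilon)$. Let $r^*$ be the least radius at which sampling with probability $p$ makes every $(\lfloor\sqrt n\rfloor,\epsilon,r)$-crowd-blending private mechanism $(\epsilon',\delta)$-zero-knowledge private on populations of size at most $n$. For large $n$, and for $\delta$ between $1/n$ and a small constant, Corollary 6 and Theorem 11 give
$$\Omega\Big(\sqrt{\log n\cdot\log(1/\delta)}\Big)\le r^*\le O\big(\log n\cdot\log(1/\delta)\big).$$
We leave open the exact order of $r^*$, and whether a comparable lower bound holds for $\epsilon=0$.
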